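\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sinc}{sinc}

\title{Modulated Noise Injection Gives Size-Independent Robustness Guarantees for Analog Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise injection protects analog deep neural networks (DNNs) against imperfect memristors. Its guarantees, however, deteriorate with the number $\Theta$ of weights. The guarantee of Ye et al.\ for multinomial noise is empty once the noise halves more than $\ln 2$ weights on average, and it excludes drift of all cells. Here we remove the dependence on $\Theta$ by drawing the noise distribution itself at random in each forward pass. For every network and every disturbance assigned to the weights in uniformly random order, the change in the smoothed score is bounded by an average cost per cell. The resulting guarantee covers a constant fraction of dead cells, drift of constant size and unknown distribution in all other cells, and a bounded number of adversarial faults. For dead and halved cells we obtain a bounded noise and small explicit constants. Lower bounds show that both changes to the setting are needed. Relative to the noise scale, no noise tolerates drift beyond order $\Theta^{-1/2}$ under the worst assignment, and no independent noise tolerates more than order $\Theta^{-1/4}$ under a random one. Our quadratic dependence on centered drift is optimal, and an integral test determines exactly how light the tails of the noise can be.
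\end{abstract}

\section*{Introduction}

A memristor crossbar stores the weights of a DNN as conductances, and no conductance is stored exactly. Some cells fail, and the others drift by random factors. These errors occur at a rate per cell, so their number grows in proportion to the array. A robustness guarantee for a large network must therefore tolerate a fixed amount of error per cell. It should also avoid assuming a particular error distribution, which is seldom known for a new material.

Ye et al.\ \cite{ye24}, continuing \cite{ye23}, multiply each weight by an independent factor in $\{0,\frac12,1\}$ and average the output. They call the method BayesMulti. Their main theorem states that the averaged prediction survives when any number of weights are halved and $r$ others are changed arbitrarily. Their bound on $r$ decreases linearly in the number of weights and is negative for large networks. The log-normal drift used in their experiments lies outside the theorem.

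This theorem belongs to the theory of randomized smoothing. Tight certificates are known for Gaussian noise \cite{cohen} and discrete noise \cite{lee}, and recently for their combination \cite{delattre}. There are also certificates based on deleting coordinates \cite{levine}, on multiplicative parameters \cite{muravev}, and on smoothing in weight space \cite{bansal}. All of these treat the worst perturbation in a set, and such certificates are known to lose a factor $\sqrt\Theta$ against dense perturbations \cite{blum,yang}. Two existing ideas are close to ours. One is to smooth over the finitely many parameters of a known transformation \cite{fischer}. The other is to sample the noise level during the training of an analog network, which helps empirically \cite{vant}. We know of no earlier certificate that is independent of $\Theta$ and holds for every network and an unknown device distribution.

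In this work we prove such a certificate. We multiply the BayesMulti noise by one further factor whose distribution is controlled by random variables shared across the array. The factor is built so that any small device error amounts to a small shift of the shared variables. We assume that the bulk of the errors are placed without regard to the weights, as happens for independent, identically distributed cells. We then show that neither the shared variables nor an assumption on placement can be dispensed with. The proof combines classical Fourier analysis with the theory of permutation mixtures of Han and Niles-Weed \cite{han}.

\section*{Results}

\subsection*{The Limit of Fixed Multinomial Noise}

Fix an input, and let $f(\theta)\in[0,1]$ be the score that the network with weights $\theta\in\R^\Theta$ gives to the correct class. We assume only that $f$ is measurable. For a noise distribution $\pi$, put $f_\pi(\theta)=\E_{\eta\sim\pi}f(\theta*\eta)$, where $*$ is the entrywise product. The prediction is correct when this score exceeds $\frac12$. We write $\theta_0$ for the trained weights and $q=f_\pi(\theta_0)$ for the clean score under the noise in use. The hardware replaces $\theta_0$ by $\theta_0*\delta$. In all negative results, $\theta_0$ has no zero entry.

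The BayesMulti noise $m\sim\pi_0$ has independent entries equal to $0,\frac12,1$ with probabilities $p_1,p_2,p_3$, where $0<p_1<1$. Let $\Bcal_r$ be the set of $\delta$ with at most $r$ entries outside $\{\frac12,1\}$. Theorem~1 of \cite{ye24} asserts that the prediction is preserved on $\Bcal_r$ when
\begin{equation}\label{eq:old}
r\le\frac{\ln(1.5-q)-\Theta\ln(1-p_2)}{\ln p_1-\ln(1-p_2)}.
\end{equation}
With $A=p_1^r(1-p_2)^{\Theta-r}$, this reads $q+A\ge\frac32$. Since $A\le e^{-p_2\Theta}$, it fails for every $r\ge0$ once $p_2\Theta>\ln2$. A sharper analysis of the same noise cannot help.

\begin{proposition}\label{prop:old}
\textbf{\textup{(Limit of fixed multinomial noise)}}. Let $p_1,p_2,p_3>0$, let $0\le r<\Theta$ be an integer, and let $\frac12<q\le1$. If $q+A\le\frac32$, there are $f$ and $\delta\in\Bcal_r$ with $f_{\pi_0}(\theta_0)=q$ and $f_{\pi_0}(\theta_0*\delta)\le\frac12$. If $q+A>\frac32$ and $p_2\ge p_3$, there is no such pair. The last statement is false without the hypothesis $p_2\ge p_3$.
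\end{proposition}

Thus the radius \eqref{eq:old} can never be enlarged, and it needs an extra hypothesis to be valid. The proof and a one-weight counterexample are in Supplementary Note~1.

\subsection*{Modulated Noise Injection for Robust Analog DNNs}

Under a fixed noise distribution, the $\Theta$ noisy weights reveal their own histogram to accuracy $\Theta^{-1/2}$, and a network may react to any larger change in it. We hide such changes by making the histogram random. The \emph{modulated noise} is
\begin{equation}\label{eq:noise}
\eta_i=m_i\xi_i,\qquad \xi_i=B_i\,e^{\tau X_i},\qquad m\sim\pi_0 .
\end{equation}
Here $\tau>0$ is a scale, and $B_i\in\{0,1\}$ is an extra dropout of rate at most $\gamma$, where $0<\gamma\le p_1$. The $\xi_i$ are independent and identically distributed given a sequence $U$ of uniform variables, which is drawn once per forward pass. The full definition is in Materials and Methods. It does not involve $\Theta$, the network, or the device.

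The tails of $X_i$ are set by a \emph{tail profile}, by which we mean a concave nondecreasing function $\omega$ on $[0,\infty)$ with $0\le\omega(x)\le x$. We call $\omega$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\int_1^\infty\frac{\omega(x)}{x^2}\,dx<\infty .
\end{equation}
Examples are $\omega=0$ and $\omega(x)=(1+x)^{a}-1$ with $0<a<1$.

For $\delta\in[0,\infty)^\Theta$, write $x_i=\tau^{-1}\ln\delta_i$ when $\delta_i>0$. A live cell has cost $\ell(\delta_i)=x_i^2e^{\omega(|x_i|)}$, and a dead cell has cost $\ell(0)=1/\gamma$. The \emph{load} and the \emph{bias} of $\delta$ are the averages
\[
D(\delta)=\frac1\Theta\sum_i\ell(\delta_i),\qquad
b(\delta)=\Big|\frac1\Theta\sum_{i:\,\delta_i>0}x_i\Big|\le\sqrt{D(\delta)} .
\]
A \emph{placement} is a permutation $\rho$ of the cells. It produces the disturbance $\delta^\rho=(\delta_{\rho(i)})_i$. With $\rho$ uniformly random, let
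\[
F(\delta)=\E_\rho f_\pi(\theta_0*\delta^\rho).
\]

\begin{theorem}\label{thm:main}
\textbf{\textup{(Size-independent robustness guarantee)}}. For every admissible $\omega$ there is a constant $C$, depending only on $\omega$, such that the modulated noise $\pi$ satisfies $\E e^{\omega(|X_i|)}\le C$ and the following hold for all $\Theta$, $f$, $\theta_0$ and $\delta\in[0,\infty)^\Theta$.

\textup{(a)} With $\varepsilon=C\,(b(\delta)+D(\delta))$ and $\mathsf v=C\,D(\delta)$,
\[
|F(\delta)-q|\le\varepsilon,\qquad \Var_\rho f_\pi(\theta_0*\delta^\rho)\le\mathsf v .
\]

\textup{(b)} Let an adversary who knows $f$ and $\rho$ also overwrite up to $r$ entries of $\delta^\rho$ by arbitrary real numbers. If
\begin{equation}\label{eq:new}
r<\frac{\ln(1.5-q+\varepsilon)}{\ln p_1},
\end{equation}
then the score averaged over placements exceeds $\frac12$. Moreover $\Lambda=q+p_1^r-\frac32-\varepsilon$ is positive, and the prediction is preserved for all but a fraction $\mathsf v/\Lambda^2$ of the placements.
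\end{theorem}

Unlike \eqref{eq:old}, the radius \eqref{eq:new} does not contain $\Theta$. For $\tau\ge1$, every $\delta\in\{\frac12,1\}^\Theta$ has $\varepsilon\le4C/\tau$. One large value of $\tau$ therefore covers the whole set $\Bcal_r$, randomly placed, at every network size. The theorem also covers much that lies outside $\Bcal_r$, since a constant fraction of the cells may be dead and all the others may drift. For $\omega=0$ and no dead cells, the root mean square change of the score is at most a constant times
\[
\frac{\|\ln\delta\|_2}{\tau\sqrt\Theta}.
\]
The corresponding bound from Gaussian smoothing of the log-weights \cite{cohen} is of order $\|\ln\delta\|_2/\tau$.

When the cells are statistically alike, the hardware supplies the random placement and nothing has to be permuted.

\begin{corollary}\label{cor:iid}
\textbf{\textup{(Unknown device distribution)}}. Let $\delta_1,\dots,\delta_\Theta\ge0$ be independent and identically distributed, or only exchangeable. For a constant $C'$ depending only on $\omega$,
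\[
\E_\delta\big(f_\pi(\theta_0*\delta)-q\big)^2\le C'\,\E\,\ell(\delta_1).
\]
If $q>\frac12$, a random chip changes the prediction with probability at most $C'\,\E\,\ell(\delta_1)/(q-\frac12)^2$.
\end{corollary}

For the log-normal drift of \cite{ye24}, with $\ln\delta_1\sim\mathcal N(0,\sigma^2)$ and $\sigma\le\tau$, we have $\E\,\ell(\delta_1)=O(\sigma^2/\tau^2)$. For $\omega=0$ the same bound holds for every distribution with $\E\ln^2\delta_1\le\sigma^2$.

BayesMulti was designed for dead and halved cells. For these two faults there is a simpler \emph{ladder noise} $\eta_i=m_i\xi_i$, also defined in Materials and Methods. It takes values in $\{0,1,\frac12,\frac14,\dots\}$, so it never amplifies a weight.

\begin{theorem}\label{thm:ladder}
\textbf{\textup{(Explicit guarantee for dead and halved cells)}}. Let $0<\gamma\le\min\{p_1,\frac12\}$. The ladder noise satisfies $\Prob(\xi_i\ne1)\le2\gamma$. If $\delta\in\{0,\frac12,1\}^\Theta$ has a fraction $\alpha$ of entries different from $1$, then parts \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:main} hold for this noise with
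\[
\varepsilon=3\alpha/\gamma,\qquad \mathsf v=2\alpha/\gamma .
\]
\end{theorem}

For example, take $p_1=p_2=\gamma=0.1$ and $q=0.95$. Condition \eqref{eq:old} certifies nothing for $\Theta\ge7$. Theorem~\ref{thm:ladder} gives $F(\delta)>\frac12$ at every size whenever fewer than $1.5\%$ of the cells are dead or halved. Both theorems are proved in Supplementary Notes~2 and~3.

\subsection*{Discussion on the Optimality of the Guarantee}

We now compare Theorem~\ref{thm:main} with what any other noise could achieve. For a distribution $\pi$ on $[0,\infty)^\Theta$, let $\Delta_\pi(\delta)=\sup_f|F(\delta)-q|$. A noise that erases all weights is trivially robust, so we need to measure how much the noise preserves. Its \emph{fidelity at scale $s$} is
\[
\beta=\E\,\frac1\Theta\sum_{i:\,\eta_i>0}\cos\Big(\frac{\ln\eta_i}{s}\Big).
\]
This is close to $1$ when most $|\ln\eta_i|$ are small compared with $s$. The modulated noise with $p_1\le0.1$ and $p_2=0$ has $\beta\ge0.8$ when $s$ is a large constant multiple of $\tau$. For even $\Theta$, let $\delta_{\pm\sigma}$ have half of its entries equal to $e^\sigma$ and half equal to $e^{-\sigma}$.

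\begin{theorem}\label{thm:lower}
\textbf{\textup{(Limits of every noise distribution)}}. Let $\Theta$ be even. In \textup{(a)--(c)}, let $\pi$ have fidelity $\beta>0$ at scale $s$, and let $0<\sigma\le s$.

\textup{(a)} $\Delta_\pi(\delta_{\pm\sigma})\ge\frac\beta2\,(1-\cos(\sigma/s))$.

\textup{(b)} If $\pi$ has independent entries, then
\[
\Delta_\pi(\delta_{\pm\sigma})\ge1-\frac{16}{\Theta\beta^2(1-\cos(\sigma/s))^2}.
\]
For such $\pi$, also $\Delta_\pi(\delta)\ge1-16/(\Theta\beta^2\alpha^2)$ when $\delta\in\{0,1\}^\Theta$ has a fraction $\alpha>0$ of zeros.

\textup{(c)} There are a placement $\rho$ and a function $f$ with
\[
q-f_\pi(\theta_0*\delta_{\pm\sigma}^\rho)\ge\frac{\beta}{2-\beta}-\frac{64}{\Theta\beta^2\sin^2(\sigma/s)} .
\]

\textup{(d)} Let $\omega$ be a tail profile that violates \eqref{eq:adm}, and fix $\tau,c>0$. Let $(\pi_\Theta)$ be noise distributions that have at least $c\Theta$ nonzero entries with probability tending to $1$ and satisfy
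\[
\sup_\Theta\ \E\,\frac1\Theta\sum_{i:\,\eta_i>0}e^{\omega(|\ln\eta_i|/\tau)}<\infty .
\]
Then $\limsup_{\Theta\to\infty}\Delta_{\pi_\Theta}(\delta_{\pm\sigma})=1$ for almost every $\sigma>0$.
\end{theorem}

The proof is in Supplementary Note~4. Since $\delta_{\pm\sigma}$ has no bias, Theorem~\ref{thm:main} gives $\Delta_\pi(\delta_{\pm\sigma})=O(\sigma^2/\tau^2)$, and part~(a) shows that this order is optimal. Parts~(b) and~(c) give the comparison in Table~\ref{tab}. Part~(c) is a multiplicative version of the known barrier \cite{blum,yang}. Part~(b) shows that our gain does not come from random placement alone. Even then, independent noise tolerates only $O(\sqrt\Theta)$ dead cells, however tightly it is analyzed.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Noise & Placement & Certifiable drift $\sigma/s$ & Source\\
\midrule
Any & worst & $O(\Theta^{-1/2})$ & Theorem~\ref{thm:lower}(c)\\
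Any with independent entries & random & $O(\Theta^{-1/4})$ & Theorem~\ref{thm:lower}(b)\\
Modulated & random & a positive constant & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Drift that can be certified for all networks at a fixed clean score $q\in(\frac12,1)$ and fidelity at least $0.8$.}\label{tab}
\end{table}

Part~(d) shows that \eqref{eq:adm} is exactly the condition under which Theorem~\ref{thm:main} is possible. In particular, log-normal noise with a bounded random variance cannot replace our construction. It fails against arbitrarily small two-valued drift.

\section*{Conclusion}

Randomizing the distribution of the injected noise turns a guarantee that vanishes for large networks into one that depends on the average error per cell. The guarantee holds for every architecture and needs no model of the device distribution. It has three limitations. Errors that are correlated with the positions of the weights are covered only through the $r$ adversarial entries, and Theorem~\ref{thm:lower}(c) shows that some restriction of this kind is unavoidable. The constant in Theorem~\ref{thm:main} has not been optimized. Finally, the clean score $q$ must be measured under the modulated noise, which is stronger than the BayesMulti noise. We report no experiments, and its effect on the accuracy of trained networks remains to be measured.

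\section*{Materials and Methods}

\subsection*{1. Shared Variables}

Let $U=(U_j)_{j\in\Z}$ be independent and uniform on $[0,1]$. Given $U$, all variables introduced below are independent, and $m\sim\pi_0$ is independent of everything else. In both constructions, $B_i\in\{0,1\}$ has $\Prob(B_i=1\mid U)=e^{-\gamma U_0}$.

\subsection*{2. Modulated Noise}

For an admissible $\omega$, put
\[
W(x)=(1+|x|)^2e^{\omega(|x|)} .
\]
Concavity makes $\omega$ subadditive, so $W(x+y)\le W(x)W(y)$. The function $\Omega=2\ln W$ is concave on $[0,\infty)$ and vanishes at $0$, so $\Omega(x)/x$ is nonincreasing. By \eqref{eq:adm}, this ratio tends to $0$ and the numbers $t_k=e\,\Omega(k)/k^2$ are summable. Choose $k_0\ge1$ with $\sum_{k\ge k_0}t_k\le\frac12$. With $\sinc x=(\sin x)/x$, define
\[
\psi(x)=\prod_{k\ge k_0}\sinc(t_kx).
\]
This is Ingham's product \cite{ingham}. Let $V_i$ have density proportional to $1/W$, and let $Z_i$ have density $\kappa$ proportional to $\psi^2$, which is integrable by Lemma~\ref{lem:interp}. Given $U$, let $N_{ij}$ be Poisson with mean $U_j/W(j)$ for $j\ne0$. These means are summable, so for each $i$ only finitely many $N_{ij}$ are nonzero. The variable in \eqref{eq:noise} is
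\[
X_i=V_i+Z_i+J_i,\qquad J_i=\sum_{j\ne0}jN_{ij}.
\]
The term $V_i$ makes a permuted disturbance resemble an independent one. The term $Z_i$ removes all high frequencies of the device distribution. The random intensities of $J_i$ absorb the low frequencies.

\subsection*{3. Ladder Noise}

Here $\Prob(V_i=k)=(1-\gamma)\gamma^k$ for integers $k\ge0$. Given $U$, let $N_{ij}$ be Poisson with mean $U_j\gamma^j/j$ for $j\ge1$. Put $J_i=\sum_{j\ge1}jN_{ij}$ and $\xi_i=B_i\,2^{-V_i-J_i}$.

\newpage
\begin{center}{\large\bf Supplementary Information}\end{center}

\section*{Supplementary Note 1: Analysis of Fixed Multinomial Noise}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
By rescaling, take $\theta_0=(1,\dots,1)$. Suppose $q+A\le\frac32$. Let $\delta$ have its first $r$ entries equal to $3$ and the others equal to $\frac12$. Let $P$ and $Q$ be the distributions of $m$ and $\delta*m$. Their common support $O$ consists of the vectors that vanish in the first $r$ entries and lie in $\{0,\frac12\}$ in the others. We have $Q(O)=A$. At a point of $O$ with $j$ nonzero entries, $Q/P=(p_3/p_2)^j$.

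It suffices to find $f$ with $\E_Pf\ge q$ and $\E_Qf\le\frac12$, since $f$ can then be scaled down. Set $f=0$ outside the support of $P$, and $f=1$ on the part of that support outside $O$.

\emph{Case 1: $p_2\le p_3$.} On $O$ set $f=1-\min\{1,(1-q)/P(O)\}$. Then $\E_Pf\ge q$. Since $Q(O)\ge P(O)$, we get $\E_Qf\le\max\{0,A-(1-q)\}\le\frac12$.

\emph{Case 2: $p_2>p_3$.} Set $f=1$ on $O\setminus\{0\}$ and $f(0)=1-\min\{1,(1-q)/p_1^\Theta\}$. Then $\E_Pf\ge q$ and $\E_Qf=\max\{A-(1-q),\,Q(O\setminus\{0\})\}$. On $O\setminus\{0\}$, the first nonzero halved entry equals $\frac12$ rather than $\frac14$. Hence $Q(O\setminus\{0\})\le p_3/(p_2+p_3)<\frac12$.

Now suppose $q+A>\frac32$ and $p_2\ge p_3$, and let $\delta\in\Bcal_r$. The distributions of $m_i$ and $\delta_im_i$ have common mass $1$ if $\delta_i=1$, common mass $p_1+\min\{p_2,p_3\}=1-p_2$ if $\delta_i=\frac12$, and common mass at least $p_1$ in every case. So $m$ and $\delta*m$ can be coupled to agree with probability at least $A$. The disturbed score is at least $q-(1-A)>\frac12$.

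Finally, take $\Theta=1$, $r=0$, $(p_1,p_2,p_3)=(0.1,0.1,0.8)$ and $f(\theta)=\mathbf 1\{\theta>\frac34\}$. Then $q+A=0.8+0.9>\frac32$, but $\delta=\frac12\in\Bcal_0$ gives the score $0$.
\end{proof}

The discrepancy with \cite{ye24} arises in its Lemma~1. The common support in a halved entry is taken there to be $\{0,1\}$, whereas it is $\{0,\frac12\}$.

\section*{Supplementary Note 2: Random Placements}

We write $\chi^2(P\|Q)=\int(dP/dQ-1)^2\,dQ$. Part (a) of the next lemma is a variant of Theorem~1.2 of Han and Niles-Weed \cite{han}, and the permanent bound in its proof is theirs. We include the argument because our matrix may have negative entries.

\begin{lemma}\label{lem:perm}
\textbf{\textup{(Mean and variance over placements)}}. Let $P_0,\dots,P_n$ be distributions on $\R$ with $d_k=\chi^2(P_k\|P_0)<\infty$. Put $\bar d=\frac1n\sum_{k=1}^nd_k$ and $\bar P=\frac1n\sum_{k=1}^nP_k$. Suppose that $K^{-1}\le dP_j/dP_0\le K$ for all $j$ in a set $M\subseteq\{1,\dots,n\}$ with $|M|>n/2$. For measurable $h:\R^n\to[0,1]$, let $G(\rho)=\int h\,d\bigotimes_iP_{\rho(i)}$.

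\textup{(a)} If $I_*=Kn\bar d/|M|\le\frac12$, then $|\E_\rho G-\int h\,d\bar P^{\otimes n}|\le I_*$.

\textup{(b)} $\Var_\rho G\le2K^2\bar d$.
\end{lemma}

\begin{proof}
Both parts are trivial for $n=1$, so let $n\ge2$.

(a) Put $\Psi_k=dP_k/d\bar P-1$ and $\Gamma_{kl}=\int\Psi_k\Psi_l\,d\bar P$. The matrix $\Gamma$ is positive semidefinite, and $\Gamma\mathbf 1=0$ because $\sum_k\Psi_k=0$. Let $I=\operatorname{tr}\Gamma/n$. Since $\bar P\ge\frac{|M|}{Kn}P_0$, and the mean minimizes the average squared distance,
\[
I\le\frac{Kn}{|M|}\cdot\frac1n\sum_k\Big\|\frac{dP_k}{dP_0}-\frac{d\bar P}{dP_0}\Big\|_{L^2(P_0)}^2\le I_* .
\]
We may assume $I>0$. The density of $\E_\rho\bigotimes_iP_{\rho(i)}$ with respect to $\bar P^{\otimes n}$ is $L=\sum_SL_S$. Here $S$ ranges over subsets of $\{1,\dots,n\}$, and $L_S(y)=\E_\rho\prod_{i\in S}\Psi_{\rho(i)}(y_i)$. The $L_S$ are orthogonal in $L^2(\bar P^{\otimes n})$, with $L_\emptyset=1$ and $L_{\{i\}}=0$. For $t\ge0$, let $\Sigma=\mathbf 1\mathbf 1^{\!\top}+t\Gamma$. With $\rho'$ an independent copy of $\rho$,
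\[
\Phi(t):=\sum_St^{|S|}\|L_S\|^2=\E_{\rho,\rho'}\prod_i\big(1+t\Gamma_{\rho(i)\rho'(i)}\big)=\frac{\per\Sigma}{n!}.
\]
The eigenvalues of $\Sigma/n$ are $\lambda_1=1$ and numbers $\lambda_2,\dots,\lambda_n\ge0$ with sum $tI$. Let $g$ be a circular complex Gaussian vector with covariance $\Sigma$. Wick's formula gives $\per\Sigma=\E\prod_k|g_k|^2$. Also, $\|g\|^2/n$ is distributed as $\sum_k\lambda_kE_k$ with independent standard exponentials $E_k$. The inequality of arithmetic and geometric means gives, for $tI<1$,
\[
\Phi(t)\le\frac1{n!}\E\Big(\sum_k\lambda_kE_k\Big)^n=\sum_{a_1+\dots+a_n=n}\ \prod_k\lambda_k^{a_k}\le\prod_{k\ge2}\frac1{1-\lambda_k}\le\frac1{1-tI}.
\]
Take $t=1/(2I)\ge1$. The polynomial $\Phi$ has nonnegative coefficients and no linear term, so
\[
\|L-1\|^2=\Phi(1)-1\le t^{-2}(\Phi(t)-1)\le4I^2 .
\]
The quantity to be bounded equals $|\int(h-\frac12)(L-1)\,d\bar P^{\otimes n}|\le\frac12\|L-1\|\le I$.

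(b) For a list of finite signed measures $Q_1,\dots,Q_n$, consider the random variable $\int h\,d\bigotimes_iQ_{\rho(i)}$. Its distribution does not change when the list is reordered.

Fix $k$ and a signed measure $\Xi$ of total mass zero with $\|\Xi\|^2:=\int(d\Xi/dP_0)^2\,dP_0<\infty$. Let $H$ be the variable for the list $P_1,\dots,P_n$ with $P_k$ replaced by $\Xi$. We claim that
\begin{equation}\label{eq:H}
\E_\rho H^2\le\frac{K^2\|\Xi\|^2}{2(n-1)} .
\end{equation}
For $j\in M\setminus\{k\}$, let $H_j$ be the variable for the list with $P_j$ in slot $k$ and $\Xi$ in slot $j$. It has the same distribution as $H$.

Fix $\rho$. Let $Y\in\R^n$ have independent entries, and write $Y^{(j)}$ for its entry at position $\rho^{-1}(j)$. Take $Y^{(k)}\sim P_0$, and $Y^{(j)}\sim P_j$ for $j\ne k$. Then
\[
H_j=\E_Y[h(Y)e_j],\qquad e_j=\frac{dP_j}{dP_0}(Y^{(k)})\,\frac{d\Xi}{dP_j}(Y^{(j)}).
\]
The second factor of $e_j$ has mean zero and is independent of the other entries of $Y$. So the $e_j$ are centered and pairwise orthogonal. They satisfy $\E e_j^2\le K\cdot K\|\Xi\|^2$. Bessel's inequality gives
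\[
\sum_{j\in M\setminus\{k\}}H_j^2\le K^2\|\Xi\|^2\Var h(Y)\le K^2\|\Xi\|^2/4 .
\]
Averaging over $\rho$ and using $|M|-1\ge(n-1)/2$ proves \eqref{eq:H}.

For $k\ne l$, take $\Xi=P_k-P_l$. Then $\|\Xi\|^2\le2(d_k+d_l)$ and
\[
P_k\otimes P_l-P_l\otimes P_k=\Xi\otimes P_l-P_l\otimes\Xi .
\]
Thus $G(\rho)-G((kl)\rho)$ is a difference of two variables distributed as $H$. Its mean square is at most $4K^2(d_k+d_l)/(n-1)$. The spectral gap of random transpositions \cite{ds} says that every function $G$ on the symmetric group satisfies
\[
\Var_\rho G\le\frac1{2n}\sum_{k<l}\E_\rho\big(G(\rho)-G((kl)\rho)\big)^2 .
\]
Since $\sum_{k<l}(d_k+d_l)=n(n-1)\bar d$, part (b) follows.
\end{proof}

\section*{Supplementary Note 3: Proof of the Robustness Guarantees}

In this note $C_1,C_2,\dots$ depend only on $\omega$. Given $\delta$, let $\tilde\delta_1,\dots,\tilde\delta_\Theta$ be sampled with replacement from its entries, independently of the noise. Let $\nu_u$ be the distribution of $\xi_1$ given $U=u$. The first lemma applies to both noises.

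\begin{lemma}\label{lem:absorb}
\textbf{\textup{(Absorbing a disturbance)}}. Let $w\in\ell^1(\Z)$ be real. Suppose that, whenever $u$ and $u+w$ lie in $[0,1]^\Z$, the distribution of $\xi_1\tilde\delta_1$ given $U=u$ is $\nu_{u+w}$. Then $|\E f_\pi(\theta_0*\tilde\delta)-q|\le\|w\|_1$.
\end{lemma}

\begin{proof}
Put $U'_j=U_j+w_j$ modulo $1$. Then $U'$ has the distribution of $U$, and $U'=U+w$ outside an event of probability at most $\|w\|_1$. Off that event, $\xi*\tilde\delta$ has conditional distribution $\nu_{U'}^{\otimes\Theta}$ given $U$. The average of $\nu_{U'}^{\otimes\Theta}$ is the distribution of $\xi$. So $\xi*\tilde\delta$ and $\xi$ are within $\|w\|_1$ in total variation.
\end{proof}

To find $w$, we express an arbitrary real shift at low frequencies as a signed combination of integer shifts. For a sequence $a$ on $\Z$, put $\|a\|_W=\sum_jW(j)|a_j|$ and $\hat a(t)=\sum_ja_je^{\ii tj}$. Hats also denote Fourier transforms of measures and densities, with the same sign convention.

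\begin{lemma}\label{lem:interp}
\textbf{\textup{(Band-limited interpolation)}}. We have $|\psi|\le C_1W^{-2}$, and $\hat\kappa(t)=0$ for $|t|\ge1$. For every distribution $\mu$ on $\R$ with $\int W\,d\mu<\infty$, there is a real sequence $a$ such that $\hat\mu(t)=1+\hat a(t)$ for $|t|\le1$ and
\[
\|a\|_W\le C_2\Big(\Big|\int x\,d\mu\Big|+\int x^2e^{\omega(|x|)}\,d\mu\Big).
\]
\end{lemma}

\begin{proof}
For large $x$ we have $\Omega(x)\le x$. Each integer $k$ with $k_0\le k\le\Omega(x)$ then satisfies $\Omega(k)/k\ge\Omega(x)/x$, and hence $t_kx\ge e$. Each such $k$ contributes a factor of modulus at most $1/e$ to $\psi(x)$. So $|\psi(x)|\le e^{k_0-\Omega(x)}$ for large $x$. As $\psi$ is even and bounded, $|\psi|\le C_1W^{-2}$.

The function $\psi$ is the characteristic function of a sum of independent uniform variables, and this sum lies in $[-\frac12,\frac12]$. Thus $\psi^2$ is the integrable characteristic function of a distribution on $[-1,1]$. By Fourier inversion, $\hat\kappa(t)=0$ for $|t|\ge1$. Also $|\psi'|,|\psi''|\le1$.

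Let $\phi(x)=\sinc(\pi x)\psi(x)^3$, so that $\phi(j)=\mathbf 1\{j=0\}$ on $\Z$. Every term of $\phi$, $\phi'$ and $\phi''$ contains an undifferentiated factor $\psi$. Hence
\begin{equation}\label{eq:decay}
|\phi|+|\phi'|+|\phi''|\le C_3W^{-2}.
\end{equation}
Further, $\phi$ is the characteristic function of a uniform variable on $[-\pi,\pi]$ plus an independent symmetric variable in $[-\frac32,\frac32]$. By inversion, $\hat\phi=1$ on $[-1,1]$ and $\hat\phi(t)=0$ for $|t|\ge\pi+\frac32$. Since $2\pi-1>\pi+\frac32$, Poisson summation gives
\[
\sum_{j\in\Z}\phi(j-x)e^{\ii tj}=\sum_{k\in\Z}\hat\phi(t+2\pi k)\,e^{\ii(t+2\pi k)x}=e^{\ii tx}\qquad(x\in\R,\ |t|\le1).
\]
Therefore $a_j=\int(\phi(j-x)-\phi(j))\,d\mu(x)$ satisfies $1+\hat a=\hat\mu$ on $[-1,1]$.

We next show that
\begin{equation}\label{eq:taylor}
\sum_jW(j)\,\big|\phi(j-x)-\phi(j)+x\phi'(j)\big|\le C_4\,x^2e^{\omega(|x|)} .
\end{equation}
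For $|x|\le1$, this follows from Taylor's formula and \eqref{eq:decay}, because $W(j-y)\ge W(j)/W(1)$ for $|y|\le1$ and $\sum_j1/W(j)<\infty$. For $|x|>1$, we have
\[
\sum_jW(j)|\phi(j-x)|\le C_3W(x)\sum_j\frac1{W(j-x)} .
\]
The last sum is bounded uniformly in $x$, and $W(x)\le4x^2e^{\omega(|x|)}$. The other two terms in \eqref{eq:taylor} contribute $O(|x|)$. This proves \eqref{eq:taylor}. Integrating it against $\mu$, and using $\sum_jW(j)|\phi'(j)|<\infty$, gives the bound on $\|a\|_W$.
\end{proof}

The proof below uses two classical ideas. Distributions whose characteristic functions agree on an interval have the same convolution with a band-limited density \cite[Chapter XV]{feller}. A lattice distribution close to a point mass has a compound Poisson representation with signed intensities \cite{lps}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $b=b(\delta)$ and $D=D(\delta)$.

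\textbf{(Tails)} We have $\E e^{\omega(|V_i|)}<\infty$ by the definition of $W$, and $\E e^{\omega(|Z_i|)}<\infty$ by Lemma~\ref{lem:interp}. Subadditivity of $\omega$ gives
\[
\E\big[e^{\omega(|J_i|)}\mid U\big]\le\exp\Big(\sum_{j\ne0}\frac{e^{\omega(|j|)}-1}{W(j)}\Big)\le\exp\Big(\sum_{j\ne0}(1+|j|)^{-2}\Big).
\]
The product of these three bounds is a bound on $\E e^{\omega(|X_i|)}$.

\textbf{(From placements to independent cells)} Write $m_i=m_i^0m_i'$ with independent factors $m_i^0\in\{0,1\}$ and $m_i'\in\{\frac12,1\}$, where $\Prob(m_i^0=0)=p_1$. Then $\eta=\zeta*\eta'$, where
\[
\zeta_i=m_i^0e^{\tau V_i},\qquad \eta_i'=m_i'B_ie^{\tau(Z_i+J_i)} .
\]
The $\zeta_i$ are independent and identically distributed, and independent of $\eta'$. We apply Lemma~\ref{lem:perm} with $n=\Theta$ and $h(y)=\E f(\theta_0*\eta'*y)$. Let $P_0$ be the distribution of $\zeta_1$, and $P_k$ that of $\delta_k\zeta_1$. Then
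\[
G(\rho)=f_\pi(\theta_0*\delta^\rho),\qquad \int h\,d\bar P^{\otimes\Theta}=\E f_\pi(\theta_0*\tilde\delta).
\]

If $\delta_k=0$, then $d_k=1/p_1-1\le\ell(0)$. If $\delta_k>0$, then $dP_k/dP_0$ equals $1$ at $0$ and equals $W(y)/W(y-x_k)$ at $e^{\tau y}$. It therefore lies between $1/W(x_k)$ and $W(x_k)$, and
\[
d_k\le\min\{(W(x_k)-1)^2,\ W(x_k)\}\le C_5\,\ell(\delta_k).
\]
Here we used $W(x)-1\le4e|x|$ for $|x|\le1$, which follows from $\omega(x)\le x$. Taking $C_5\ge1$, we get $\bar d\le C_5D$.

Let $M=\{k:\delta_k>0,\ |x_k|\le1\}$ and $K=4e\ge W(1)$. Every cell outside $M$ costs at least $1$, so $|M|\ge(1-D)\Theta$. If $D<\frac12$, Lemma~\ref{lem:perm}(b) gives the variance bound. If $D\ge\frac12$, that bound is trivial for $C\ge1$.

For the bound on the mean, we may assume $b+D\le c_0$ for a small $c_0>0$ depending only on $\omega$, since otherwise any $C\ge1/c_0$ works. Lemma~\ref{lem:perm}(a) then gives
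\begin{equation}\label{eq:step1}
|F(\delta)-\E f_\pi(\theta_0*\tilde\delta)|\le2KC_5D .
\end{equation}

\textbf{(Absorption)} Let $z$ be the fraction of dead cells, so that $z\le\gamma D\le\frac12$. Let $\mu$ be the empirical distribution of the $x_i$ over the live cells. For small $c_0$, Lemma~\ref{lem:interp} gives a sequence $a$ with $\|a\|_W\le2C_2(b+D)\le\frac12$. The norm $\|\cdot\|_W$ is submultiplicative under convolution $\star$. Hence the real sequence
\[
c=\sum_{k\ge1}\frac{(-1)^{k+1}}{k}\,a^{\star k}
\]
satisfies $\|c\|_W\le2\|a\|_W$ and $e^{\hat c}=1+\hat a=\hat\mu$ on $[-1,1]$. The number $\hat c(0)$ is real with exponential $1$, so it is $0$. Consequently
\begin{equation}\label{eq:levy}
\hat\mu(t)=\exp\Big(\sum_{j\ne0}c_j(e^{\ii tj}-1)\Big)\qquad(|t|\le1).
\end{equation}

Put $w_j=W(j)c_j$ for $j\ne0$, and $w_0=-\ln(1-z)/\gamma\le2D$. Let $u$ and $u+w$ lie in $[0,1]^\Z$, and condition on $U=u$. The product $\xi_1\tilde\delta_1$ is nonzero with probability $e^{-\gamma u_0}(1-z)=e^{-\gamma(u_0+w_0)}$. Given that it is nonzero, $\tau^{-1}\ln(\xi_1\tilde\delta_1)$ has characteristic function
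\[
\E e^{\ii tV_1}\cdot\hat\kappa(t)\cdot\exp\Big(\sum_{j\ne0}\frac{u_j}{W(j)}(e^{\ii tj}-1)\Big)\cdot\hat\mu(t).
\]
This equals the same expression with $u+w$ in place of $u$ and without the factor $\hat\mu$. For $|t|\le1$ the reason is \eqref{eq:levy}, and for $|t|>1$ both expressions vanish. So $\xi_1\tilde\delta_1$ has distribution $\nu_{u+w}$. Lemma~\ref{lem:absorb} gives
\[
|\E f_\pi(\theta_0*\tilde\delta)-q|\le2D+4C_2(b+D).
\]
Together with \eqref{eq:step1}, this proves (a).

\textbf{(Adversarial entries)} This step is the deletion argument of \cite{levine}. With probability at least $p_1^r$, the noise $m$ vanishes on all overwritten entries. For each $\rho$, the final score is therefore at least $G(\rho)-1+p_1^r$. Condition \eqref{eq:new} is equivalent to $\Lambda>0$. By (a), the average final score is at least $\frac12+\Lambda$. A final score of at most $\frac12$ forces $G(\rho)\le\E_\rho G-\Lambda$. By Chebyshev's inequality, this has probability at most $\mathsf v/\Lambda^2$.
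\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
For fixed $\delta$ with $D\le1$, Theorem~\ref{thm:main}(a) and $b\le\sqrt D$ give
\[
\E_\rho\big(f_\pi(\theta_0*\delta^\rho)-q\big)^2\le(C+4C^2)D .
\]
For $D>1$, the left side is at most $D$. Now average over $\delta$. Exchangeability gives $\delta^\rho$ the distribution of $\delta$, and $\E D=\E\,\ell(\delta_1)$. The last claim follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
By Jensen's inequality,
\[
\Prob(\xi_i=1)=(1-\gamma)\,\E\exp\Big(-\gamma U_0-\sum_{j\ge1}\frac{U_j\gamma^j}{j}\Big)\ge e^{-\gamma/2}(1-\gamma)^{3/2}\ge1-2\gamma .
\]
Both bounds in (a) are trivial if $\alpha/\gamma\ge\frac13$. So assume $\alpha<\gamma/3\le\frac16$.

Apply Lemma~\ref{lem:perm} as before, now with $\zeta_i=m_i^02^{-V_i}$, $M=\{k:\delta_k=1\}$ and $K=1$. A dead cell has $d_k=1/p_1-1$, and a halved cell has $d_k=(1-p_1)(1/\gamma-1)$. Hence $\bar d\le(1-\gamma)\alpha/\gamma$ and $I_*=\bar d/(1-\alpha)\le\alpha/\gamma$. This gives the variance bound, and also
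\[
|F(\delta)-\E f_\pi(\theta_0*\tilde\delta)|\le\alpha/\gamma .
\]

Let $z$ be the fraction of dead cells and put $a=(\alpha-z)/(1-\alpha)$. Then $a/\gamma\le\frac65(\alpha-z)/\gamma\le\frac25$. Given $\tilde\delta_1\ne0$, the exponent $-\log_2\tilde\delta_1$ has generating function
\[
\frac{1+ay}{1+a}=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j+1}a^j}{j}(y^j-1)\Big).
\]
Given $U=u$, the generating function of $J_1$ is $\exp(\sum_{j\ge1}u_j\gamma^j(y^j-1)/j)$. So Lemma~\ref{lem:absorb} applies with $w_0=-\ln(1-z)/\gamma$, with $w_j=(-1)^{j+1}(a/\gamma)^j$ for $j\ge1$, and with $w_j=0$ for $j<0$. We have
\[
\|w\|_1\le\frac{6z}{5\gamma}+\frac53\cdot\frac a\gamma\le\frac{2\alpha}\gamma .
\]
Adding the two errors gives $\varepsilon=3\alpha/\gamma$. Part (b) follows from (a) as in Theorem~\ref{thm:main}.
\end{proof}

\section*{Supplementary Note 4: Proof of the Lower Bounds}

We use two published results. The first follows from Hoeffding's variance formula \cite{hoeffding}. If $(a_{ik})$ is a real $\Theta\times\Theta$ matrix with $|a_{ik}|\le1$ and $\Theta\ge2$, then
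\begin{equation}\label{eq:hoef}
\Var_\rho\Big(\frac1\Theta\sum_ia_{i\rho(i)}\Big)\le\frac1{\Theta-1}\le\frac2\Theta .
\end{equation}
The second is Beurling's uniqueness theorem \cite[Chapter VII.B]{koosis}. If a nonzero finite positive measure $\nu$ on $\R$ satisfies $\int_1^\infty x^{-2}\ln\nu([x,\infty))\,dx=-\infty$, then the real zeros of $\hat\nu$ form a set of Lebesgue measure zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\theta_0=(1,\dots,1)$, and define
\[
T_t(y)=\frac1\Theta\sum_{i:\,y_i>0}e^{\ii t\ln y_i},\qquad R=\operatorname{Re}T_{1/s}.
\]
Let $\varsigma_i=\pm1$ be the sign of the logarithm of the $i$th entry of $\delta_{\pm\sigma}^\rho$. Each $\varsigma_i$ is symmetric, so
\[
\E R(\eta)=\beta,\qquad \E R(\eta*\delta_{\pm\sigma}^\rho)=\beta\cos(\sigma/s).
\]

(a) Take $f=(1+R)/2$.

(b) Independence gives $\Var R(\eta)\le1/\Theta$. For any $\delta\ge0$, the conditional variance of $R(\eta*\delta^\rho)$ given $\rho$ is also at most $1/\Theta$. By \eqref{eq:hoef}, its conditional mean has variance at most $2/\Theta$. Suppose the two means differ by $g>0$, and let $f$ indicate that $R$ exceeds their midpoint. Chebyshev's inequality gives $q\ge1-4/(\Theta g^2)$ and $F(\delta)\le12/(\Theta g^2)$. For the drift, $g=\beta(1-\cos(\sigma/s))$. For the dead cells, $g=\beta\alpha$.

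(c) Put $S_\rho(y)=\Theta^{-1}\sum_{i:\,y_i>0}\varsigma_i\sin(s^{-1}\ln y_i)$. The addition formula gives
\[
S_\rho(\eta*\delta_{\pm\sigma}^\rho)=\cos(\sigma/s)\,S_\rho(\eta)+\sin(\sigma/s)\,R(\eta).
\]
For fixed $\eta$, the variable $S_\rho(\eta)$ has mean zero over $\rho$. By \eqref{eq:hoef}, some $\rho$ has $\E_\eta S_\rho(\eta)^2\le2/\Theta$. Fix this $\rho$, put $a=\frac\beta4\sin(\sigma/s)$, and let $f=\mathbf 1\{|S_\rho|<a\}$. Then $q\ge1-2/(\Theta a^2)$.

On the event that $|S_\rho(\eta)|<a$ and $R(\eta)\ge\beta/2$, we have $f(\eta*\delta_{\pm\sigma}^\rho)=0$. Since $R\le1$ and $\E R(\eta)=\beta$, we have $\Prob(R(\eta)\ge\beta/2)\ge\beta/(2-\beta)$. The disturbed score is therefore at most $1-\beta/(2-\beta)+2/(\Theta a^2)$. Subtracting proves (c).

(d) Let $\nu_\Theta$ be the random measure with mass $1/\Theta$ at $\ln\eta_i$ for each $i$ with $\eta_i>0$, so that $\hat\nu_\Theta(t)=T_t(\eta)$. Since \eqref{eq:adm} fails, $\omega$ is unbounded. For each $L$, the set of positive measures $\nu$ with $\int e^{\omega(|x|/\tau)}d\nu\le L$ is therefore weakly compact. By Markov's inequality, the distributions of the $\nu_\Theta$ are tight. Along a subsequence, $\nu_\Theta$ converges in distribution to a random measure $\nu$. Almost surely $\nu(\R)\ge c$ and, by lower semicontinuity, $\int e^{\omega(|x|/\tau)}d\nu<\infty$.

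Thus $\nu([x,\infty))=O(e^{-\omega(x/\tau)})$ almost surely, and Beurling's theorem applies to $\nu$. By Fubini's theorem, almost every $t>0$ satisfies $\Prob(\hat\nu(t)=0)=0$. Fix such a $t$ and let $f=\mathbf 1\{|T_t|>\Theta^{-1/4}\}$. Along the subsequence, $T_t(\eta)$ converges in distribution to $\hat\nu(t)$, so $q\to1$.

Now take $\sigma=\pi/(2t)$. Then
\[
T_t(\eta*\delta_{\pm\sigma}^\rho)=\frac{\ii}{\Theta}\sum_{i:\,\eta_i>0}\varsigma_i\,e^{\ii t\ln\eta_i}.
\]
Given $\eta$, this has mean zero. By \eqref{eq:hoef} applied to its real and imaginary parts, its mean squared modulus is at most $4/\Theta$. Hence $F(\delta_{\pm\sigma})\le4\Theta^{-1/2}\to0$. Almost every $\sigma>0$ arises in this way.
\end{proof}

\end{document}
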